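# The optimal convergence rate of acceptance-rejection and inverse transformation in quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Monte Carlo samples from a nonuniform distribution are usually obtained by feeding a fixed sequence, the driver, to the inverse transformation method or to the acceptance-rejection method. We determine, in every dimension, the best rate of convergence that these methods can have for smooth densities. If the driver has dimension $s$, the optimal root mean square $L^2$ discrepancy of the output has exact order $N^{-\gamma_s}$, where
$$\gamma_s=\frac{1}{2\left(1-4^{-s}\binom{2s}{s}\right)}=\frac45,\ \frac8{11},\ \frac{64}{93},\ \dots\qquad(s=2,3,4,\dots).$$
A single infinite sequence gives star discrepancy $O(N^{-\gamma_s+\varepsilon})$ for all smooth positive densities on the cube, and no sequence gives a larger exponent. This answers a question of Nguyen and Ökten in the negative, and improves the known rate $N^{-1/2-1/(2s)}$. We also prove that no low-discrepancy sequence improves on the latter exponent, so such sequences are never optimal drivers.

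## 1. Introduction

A simulation starts from points in the unit cube and turns them into samples from the distributions in the model. The two general tools for this step are inverse transformation and acceptance-rejection. In the Monte Carlo method, either tool gives an error of order $N^{-1/2}$. In the quasi-Monte Carlo (QMC) method, the input is a sequence with discrepancy close to $N^{-1}$, chosen before the distribution is known. We call this input the *driver*.

How much of the accuracy of the driver survives the transformation? For inversion in one dimension, all of it does. For acceptance-rejection, Nguyen and Ökten [12] proved that the discrepancy of the accepted points tends to zero. They left open whether it is $O(N^{-1}(\log N)^s)$, and for this reason their average-case error analysis did not extend to acceptance-rejection. Later bounds, reviewed in Section 2, reach the exponent $\frac12+\frac1{2s}$. Inversion in several dimensions meets the same difficulty when the coordinates of the target are dependent.

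In this paper we find the optimal exponent for both methods. For a target in dimension $d$, it is $\gamma_d$ for inversion and $\gamma_{d+1}$ for acceptance-rejection, where
$$\gamma_s=\frac1{2(1-q_s)},\qquad q_s=4^{-s}\binom{2s}{s}.$$
The gain over Monte Carlo, $\gamma_s-\frac12$, is asymptotic to $1/(2\sqrt{\pi s})$, which is much larger than $1/(2s)$.

We introduce the optimal driver in Section 2 and bound its error in Section 3. Section 4 proves matching lower bounds for all deterministic and randomized drivers. Section 5 compares the new driver with low-discrepancy sequences.

## 2. The algorithms

Let $g$ be a positive continuous density on $[0,1]^d$, and let $G_i(\,\cdot\mid x_1,\dots,x_{i-1})$ be the conditional distribution function of its $i$th coordinate. The inverse Rosenblatt map $x=T_g(u)$ is defined recursively by $x_i=G_i^{-1}(u_i\mid x_1,\dots,x_{i-1})$. It carries Lebesgue measure $\lambda$ to the density $g$. We write $f$ for the target density and $F$ for its distribution function.

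**Algorithm 1: Inverse transformation ($s=d$).**

1. Take a driver $P$ of $N$ points in $[0,1]^s$.
2. For each $u\in P$, output $T_f(u)$.

**Algorithm 2: Acceptance-rejection with proposal density $g$ ($s=d+1$).**

1. Set $C_0=\max f/g$ and $h=f/(C_0g)$. Take a driver $P$ of $N$ points in $[0,1]^s$.
2. For each $(u,v)\in P$, output $T_g(u)$ if $v\le h(T_g(u))$.

We assume $s\ge2$ and write $\gamma=\gamma_s$. **Every theorem below holds for each of the two algorithms.**

An *instance* $\pi$ is a density $f$ for Algorithm 1, and a pair $(f,g)$ for Algorithm 2. It is *smooth* if its densities are positive and $C^\infty$ on the closed cube. The class $\Pi(M)$ consists of the instances whose densities are at least $1/M$ and have continuous partial derivatives of orders $0,\dots,s$ bounded by $M$.

Let $\kappa$ be the number of outputs. With the convention $0/0=0$, define
$$\Delta_\pi(t)=\frac{\#\{\text{outputs in }[0,t]\}}{\kappa}-F(t),\qquad D^*_\pi(P)=\sup_t|\Delta_\pi(t)|,\qquad D^{(2)}_\pi(P)=\|\Delta_\pi\|_{L^2([0,1]^d)}.$$
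Thus $D^*_\pi$ is the $F$-star discrepancy. The square of $D^{(2)}_\pi$ is the mean square integration error for an integrand drawn from the Brownian sheet anchored at $\mathbf 1=(1,\dots,1)$; see Woźniakowski [17]. Up to reflection, this is the average-case criterion of [12, Section 3].

Hlawka and Mück [9] bounded the discrepancy after inversion by a constant times the $d$th root of the discrepancy of the driver. For acceptance-rejection, Wang [16] argued heuristically for the rate $N^{-1/2-1/(2s)}$. Zhu and Dick proved the rate $N^{-1/s}$ for nets [18], and $N^{-1/2-1/(2s)}\sqrt{\log N}$ for stratified random drivers [19]. They obtained $N^{-2/3}$ for Fibonacci lattices when $d=1$ and the density has nonvanishing curvature [20]. He and Wang [8] proved the rate $N^{-1/2-1/(2s)+\varepsilon}$ for scrambled nets and discontinuous integrands.

The lower bound $N^{-2/(s+1)}$ in [18] uses concave densities that depend on the point set and have no uniform smoothness, so it does not apply here. Points chosen for one given measure can have discrepancy $N^{-1}$ up to logarithms [1]. Our problem is to serve all instances with one driver.

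We first express the discrepancy in terms of the driver. Let $E_t\subset[0,1]^s$ be the set of points that produce an output in $[0,t]$. Then $\lambda(E_t)=F(t)/C_0$, where $C_0=1$ for Algorithm 1. Let $A(E;P)$ count the points of $P$ in $E$, and put
$$\nu(E)=A(E;P)/N-\lambda(E).$$
Since $\kappa=A(E_{\mathbf 1};P)$, direct substitution gives
$$\Delta_\pi(t)=C_0\Big(\nu(E_t)-\frac{A(E_t;P)}{\kappa}\,\nu(E_{\mathbf 1})\Big),\tag{2.1}$$
$$\nu(E_t)=\frac\kappa N\,\Delta_\pi(t)+F(t)\,\nu(E_{\mathbf 1}).\tag{2.2}$$

Let $\mathcal H(r,L)$ be the set of tuples $\eta=(\eta_1,\dots,\eta_s)$ of $C^r$ functions $\eta_i:\mathbb R^{i-1}\to\mathbb R$ whose partial derivatives of orders $0,\dots,r$ are bounded by $L$. Here $\eta_1$ is a constant. A *cell of type $(r,L)$* is a set
$$\{x\in[0,1]^s:\ x_i\le\eta_i(x_1,\dots,x_{i-1}),\ 1\le i\le s\},$$
where $\eta\in\mathcal H(r,L)$ and $0\le\eta_i\le1$ on $[0,1]^{i-1}$.

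Each $E_t$ is a cell. For Algorithm 2, take
$$\eta_i=G_i\big(t_i\mid T_g(u)_1,\dots,T_g(u)_{i-1}\big)\quad(i\le d),\qquad \eta_s=h\circ T_g.$$
For Algorithm 1, use the first formula with $g=f$. If the densities are positive and $C^r$, the implicit function theorem bounds these functions in $C^r$, uniformly in $t$. They extend to the whole space with comparable norms [14, Chapter VI]. In particular, for $\pi\in\Pi(M)$ all the sets $E_t$ have type $(s,L)$, with $L$ depending only on $s$ and $M$.

Our driver has a different spacing in each of $s$ directions. Define
$$a_j=\frac{\gamma\,q_s}{j\,q_j},\qquad 1\le j\le s.$$
Then $a_{j+1}=\frac{2j}{2j+1}a_j$, so $a_1>\dots>a_s$ and the expression $ja_j+\frac12\sum_{i>j}a_i$ does not depend on $j$. Using $sa_s=\gamma$ and $a_1=2\gamma q_s=2\gamma-1$, we obtain
$$ja_j+\frac12\sum_{i>j}a_i=\gamma\quad(1\le j\le s),\qquad \sum_{j=1}^sa_j=1.\tag{2.3}$$

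**Algorithm 3: A tilted lattice with nested shifts, with parameters $N\ge2$ and $L\ge1$.**

1. Set $R=R_sL$, where the constant $R_s\ge1$ is fixed in Section 3. Let $V$ be the $s\times s$ matrix with entries $V_{ij}=R^i\,i^{\,j-1}$. Set $\delta_j=|\det V|^{-1/s}N^{-a_j}$.
2. For every $j$ and all integers $n_{j+1},\dots,n_s$, draw an independent uniform variable $\xi_j(n_{j+1},\dots,n_s)\in[0,1)$.
3. Form $\Lambda=\{Vy(n):n\in\mathbb Z^s\}$, where
$$y_j(n)=\delta_j\big(n_j+\xi_j(n_{j+1},\dots,n_s)\big).$$
4. Keep the points in $[0,1]^s$. Delete points, or add copies of the origin, until exactly $N$ remain.

The points are equally spaced on lines, the lines are equally spaced in planes, and so on. Each line and each plane has its own shift. Independent shifts of this kind are familiar from systematic sampling [13].

## 3. Error bounds

In this section $C$ and $c$ are positive constants depending only on $s$ and $L$. Fix a smooth function $\chi:\mathbb R^s\to[0,1]$ that equals $1$ on $[0,1]^s$ and vanishes outside $[-1,2]^s$. For $\eta\in\mathcal H(s,L)$, put
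$$\varphi_\eta(x)=\chi(x)\prod_{i=1}^s1[x_i\le\eta_i(x_1,\dots,x_{i-1})].$$
The indicator function of a cell equals $\chi\prod_i(1[x_i\le\eta_i]-1[x_i<0])$. Away from the coordinate hyperplanes, it is therefore a signed sum of $2^s$ functions $\varphi_{\eta'}$ with $\eta_i'\in\{\eta_i,0\}$. Almost surely $\Lambda$ avoids these hyperplanes, so it suffices to study $\varphi_\eta$.

In the coordinates $x=Vy$, define
$$\Phi_i(y)=R^{-i}\big(x_i-\eta_i(x_1,\dots,x_{i-1})\big).$$
Since $\eta_i$ involves only earlier coordinates,
$$|\partial_j\Phi_i-i^{\,j-1}|\le s^sL/R=s^s/R_s.$$
For a nonempty set $I\subset\{1,\dots,s\}$ of size $m$, the Vandermonde matrix $W_I=(i^{\,j-1})_{i\in I,\,j\le m}$ is invertible. Choose $R_s$ so large that, for every $I$, the matrix $(\partial_j\Phi_i)_{i\in I,\,j\le m}$ is everywhere within $\frac12\|W_I^{-1}\|^{-1}$ of $W_I$ in operator norm. This gives the following property.

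**(T)** For fixed $y_{m+1},\dots,y_s$, the map $(y_1,\dots,y_m)\mapsto(\Phi_i)_{i\in I}$ is injective, and its Jacobian matrix has a uniformly bounded inverse. Moreover, $\partial_1\Phi_i\ge\frac12$ for every $i$.

Set $\phi_1(y)=\varphi_\eta(Vy)$ and
$$\phi_{j+1}(y_{j+1},\dots,y_s)=\int_{\mathbb R}\phi_j(y_j,\dots,y_s)\,dy_j.$$
Integration across a discontinuity is known to have a smoothing effect [7]. Under (T), each integration gains one order of accuracy, even where several faces of the cell meet.

**Lemma 3.1.** *For $1\le j\le s$, $\delta>0$, $\xi\in\mathbb R$ and $y'=(y_{j+1},\dots,y_s)$,*
$$\Big|\delta\sum_{n\in\mathbb Z}\phi_j\big(\delta(n+\xi),y'\big)-\phi_{j+1}(y')\Big|\le C\delta^j.$$

*Proof.* By (T), $\phi_1(\cdot,y')$ is a smooth cutoff times the indicator of a half-line. Its variation is at most $C$, which proves the case $j=1$.

Let $j\ge2$. Each surface $\{\Phi_i=0\}$ meets each line in the $y_1$ direction once, so $\phi_j$ is continuous by dominated convergence. The expression inside the absolute value is then a continuous periodic function of $\xi$ with mean zero. Its other Fourier coefficients are the values of the Fourier transform of $\phi_j(\cdot,y')$ at $n/\delta$, $n\ne0$. As $\sum_{n\ne0}|n|^{-j}<\infty$, it suffices to prove
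$$\Big|\int_{\mathbb R^j}\phi_1(y)\,e^{-2\pi\mathrm i\omega y_j}\,dy_1\cdots dy_j\Big|\le C|\omega|^{-j}.\tag{3.1}$$

Let $H_\varepsilon$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\varepsilon,\infty)$. For a function $\psi$ supported in the support of $\chi\circ V$, define
$$\mathcal I(I,\psi)=\int_{\mathbb R^j}\psi\prod_{i\in I}H_\varepsilon'(\Phi_i)\prod_{i\notin I}H_\varepsilon(\Phi_i)\;e^{-2\pi\mathrm i\omega y_j}\,dy_1\cdots dy_j.$$
Suppose $m=|I|\le j$. By (T) we may use $(\Phi_i)_{i\in I}$ as variables in place of $y_1,\dots,y_m$. Since $\int|H_\varepsilon'|=1$, we get
$$|\mathcal I(I,\psi)|\le C\|\psi\|_\infty\tag{3.2}$$
uniformly in $\varepsilon$.

If $m<j$, then (T) also provides a vector field
$$X=\partial_j+\sum_{l\le m}c_l(y)\,\partial_l\qquad\text{with}\qquad X\Phi_i=0\quad(i\in I).$$
Its coefficients are bounded in $C^{s-1}$, and $X=\partial_j$ when $I$ is empty. The field annihilates every factor $H'_\varepsilon(\Phi_i)$ with $i\in I$, and $Xy_j=1$. Integration by parts gives
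$$2\pi\mathrm i\omega\,\mathcal I(I,\psi)=\mathcal I\big(I,\operatorname{div}(\psi X)\big)+\sum_{i\notin I}\mathcal I\big(I\cup\{i\},\psi\,X\Phi_i\big).$$

Start from $\mathcal I(\emptyset,\chi\circ V)$ and apply this identity repeatedly. After $k$ steps, each term has $|I|\le k$ and an amplitude bounded in $C^{s-k}$. We can therefore take $j$ steps and then apply (3.2). Letting $\varepsilon\to0$ proves (3.1). ∎

To build an infinite sequence, we will also need to order the points. Give $Vy(n)$ the *mark* $\{n_1\sqrt2+\xi_0(n_2,\dots,n_s)\}$, where braces denote the fractional part and the $\xi_0$ are further independent uniform variables. Let $\Lambda_\tau$ be the set of points with mark less than $\tau$, and define
$$S(\eta,\tau)=\sum_{x\in\Lambda_\tau}\varphi_\eta(x)-\tau N\int\varphi_\eta.$$

**Lemma 3.2.** *For $\eta\in\mathcal H(s,L)$, $\tau\in[0,1]$ and $\theta>0$,*
$$\mathbb P\big(|S(\eta,1)|>\theta N^{1-\gamma}\big)\le Ce^{-c\theta^2},\qquad \mathbb P\big(|S(\eta,\tau)|>\theta N^{1-\gamma}\log N\big)\le Ce^{-c\theta^2}.$$

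*Proof.* Put
$$Q_j=\delta_j\cdots\delta_s\sum_{n_j,\dots,n_s}\phi_j\big(y_j(n),\dots,y_s(n)\big),\qquad Q_{s+1}=\int\phi_1.$$
Since $|\det V|\,\delta_1\cdots\delta_s=1/N$,
$$S(\eta,1)=N|\det V|\sum_{j=1}^s(Q_j-Q_{j+1}).$$

Condition on the shifts $\xi_i$ with $i>j$. Then $Q_j-Q_{j+1}$ is $\delta_{j+1}\cdots\delta_s$ times a sum of the errors in Lemma 3.1, one for each $(n_{j+1},\dots,n_s)$. These errors depend on distinct shifts $\xi_j$, so they are independent and have mean zero. Each is at most $C\delta_j^j$ in absolute value, and at most $C/(\delta_{j+1}\cdots\delta_s)$ of them can be nonzero. By (2.3),
$$\delta_j^{\,j}\,(\delta_{j+1}\cdots\delta_s)^{1/2}\le CN^{-\gamma}.$$
Hoeffding's inequality gives $\mathbb P(|Q_j-Q_{j+1}|>\theta N^{-\gamma})\le2e^{-c\theta^2}$, and the first estimate follows.

Next condition on $\Lambda$. The difference $S(\eta,\tau)-\tau S(\eta,1)$ is a sum over the lines $(n_2,\dots,n_s)$ of the independent, mean-zero variables
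$$\sum_{n_1}\phi_1(y(n))\Big(1\big[\{n_1\sqrt2+\xi_0\}<\tau\big]-\tau\Big).$$
The second factor has sum $O(\log N)$ over any range of at most $CN$ consecutive integers. This is the classical discrepancy bound for an irrational number with bounded partial quotients [10, Chapter 2, Theorem 3.4]. The first factor has variation at most $C$ and is supported on such a range. By partial summation, each variable is at most $C\log N$ in absolute value.

At most $CN^{1-a_1}=CN^{2-2\gamma}$ lines meet the support of $\chi$. A second application of Hoeffding's inequality finishes the proof. ∎

**Theorem 3.3.** *Let $M\ge2$ and $N\ge2$. With a suitable $L=L(s,M)$, the driver $P$ of Algorithm 3 satisfies, for every $\pi\in\Pi(M)$,*
$$\mathbb E\,D^{(2)}_\pi(P)^2\le C_{s,M}\,N^{-2\gamma},\qquad \mathbb E\,D^*_\pi(P)\le C_{s,M}\,N^{-\gamma}\sqrt{\log N}.$$

*Proof.* Step 4 changes any count by at most $|A([0,1]^s;\Lambda)-N|$, and the cube is itself a cell. Since $C_0\le M^2$, Lemma 3.2 and (2.1) give
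$$\mathbb P\big(|\Delta_\pi(t)|>\theta N^{-\gamma}\big)\le Ce^{-c\theta^2}$$
for every $t$, with constants depending on $s$ and $M$. Integration proves the first bound.

Distribution functions are monotone and $f\le M$. Hence $D_\pi^*$ exceeds the maximum of $|\Delta_\pi|$ on $\{0,1/N,\dots,1\}^d$ by at most $dM/N$. A union bound over this grid proves the second bound. ∎

We now remove the dependence of the driver on $N$ and $M$.

**Theorem 3.4.** *There is an infinite sequence in $[0,1]^s$ whose initial segments $P_N$ satisfy*
$$D^*_\pi(P_N)=O_{\pi,\varepsilon}(N^{-\gamma+\varepsilon})$$
*for every smooth instance $\pi$ and every $\varepsilon>0$.*

*Proof.* Fix an integer $L\ge s$, and form $\Lambda$ with parameters $N$ and $L+1$. Let $s\le r\le L$. The Kolmogorov–Tikhomirov theorem states that a $C^r$ ball on a $k$-dimensional cube has an $\epsilon$-net in the uniform norm of size $\exp(O(\epsilon^{-k/r}))$ [15, Theorem 2.7.1]. Thus $\mathcal H(r,L)$, restricted to $[-1,2]^s$, contains a $1/N$-net with at most $\exp(CN^{s/r})$ elements.

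If $\eta'$ is the net element nearest to $\eta$, then
$$\varphi_{\eta'-1/N}\le\varphi_\eta\le\varphi_{\eta'+1/N},$$
and the integrals of the outer functions differ by at most $C/N$. We can likewise bracket $\tau$ by multiples of $1/N$. Apply Lemma 3.2 to all these brackets, with $\theta$ a large multiple of $N^{s/(2r)}$. With probability at least $1-1/N$,
$$|A(E;\Lambda_\tau)-\tau N\lambda(E)|\le C_L\,N^{1-\gamma+s/r}\tag{3.3}$$
holds simultaneously for all $\tau$, all $s\le r\le L$, and all cells $E$ of type $(r,L)$.

Fix such an outcome with distinct marks, and list $\Lambda\cap[0,1]^s$ in order of increasing mark. We call this list a block. Apply (3.3) both to $E$ and to the cube. For every $n$ up to the length of the block, the number of its first $n$ points that lie in $E$ differs from $n\lambda(E)$ by at most $2C_LN^{1-\gamma+s/r}$.

Concatenate blocks with $N=2^k$ and $L=L(k)$, where $L(k)\to\infty$ so slowly that $C_{L(k)}=O(k)$. By (3.3), block $k$ has $(1+o(1))2^k$ points.

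Given a smooth instance and $r\ge s$, all its sets $E_t$ have type $(r,L_0)$ for some $L_0$. The estimate above therefore applies to all but finitely many blocks. Summing over blocks gives
$$\sup_t|\nu(E_t)|=O(N^{-\gamma+s/r}\log N)$$
for the first $N$ points. Since $r$ is arbitrary, (2.1) completes the proof. ∎

**Remark.** Lemma 3.1 also gives a fully explicit driver. Let $\ell=1+\frac12+\dots+\frac1s$, replace $a_j$ by $1/(j\ell)$, and set every shift to zero. The lemma is unchanged if some inequalities in $\varphi_\eta$ are made strict, so points on the coordinate hyperplanes cause no difficulty. The triangle inequality gives $|Q_j-Q_{j+1}|\le C\delta_j^j$, and hence $D^*_\pi=O(N^{-1/\ell})$ uniformly on $\Pi(M)$. For acceptance-rejection this is $N^{-2/3}$ when $d=1$ and $N^{-6/11}$ when $d=2$, with no assumption on curvature.

## 4. Lower bounds

We use the Cassels–Montgomery method [11] and average over thin boxes in frequency space. In the plane, this approach was used by Brandolini and Travaglini [6] for convex bodies with corners, and by Bilyk and Mastrianni [3] for rectangles with restricted rotations. Both papers obtain the counting error $N^{1/5}$, which corresponds to $\gamma_2=4/5$, and [6] shows that it is sharp in its setting. Bramati, Brandolini and Monguzzi [4] combine the method with anisotropic lattices for non-smooth convex bodies in higher dimensions. Here we need boxes with $s$ different side lengths. We also need a local argument, because Rosenblatt maps preserve the faces of the cube.

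Fix $z$ and $\rho>0$ with $z+[-2\rho,2\rho]^s\subset(0,1)^s$, and fix $0<\alpha\le1/(20s)$. Put $Y=z+(-\rho,\rho)^s$. For a strictly lower triangular matrix $b$ with entries in $[-2\alpha,2\alpha]$, let
$$B=\mathrm{Id}+b,\qquad S_b(y)=z+B(y-z).$$
The map $S_b$ preserves volume, and $S_bY\subset z+[-2\rho,2\rho]^s$.

Let $J(y',y)$ be the box with opposite vertices $y'$ and $y$, open below and closed above in each coordinate. For the signed measure $\nu$ of an $N$-point driver, define
$$\mathcal E(b)=\int_Y\int_Y\nu\big(S_bJ(y',y)\big)^2\,dy\,dy'.$$
Under $\mathbb P_\alpha$ and $\mathbb E_\alpha$, the entries $b_{il}$ with $l<i$ are independent and uniform on $[-\alpha,\alpha]$. Constants now depend only on $s,z,\rho,\alpha$.

**Proposition 4.1.** *Every $N$-point driver satisfies $\mathbb E_{2\alpha}\,\mathcal E(b)\ge cN^{-2\gamma}$.*

*Proof.* Fix a nonzero smooth function $\psi\ge0$ supported in $z+(-\rho/2,\rho/2)^s$, and let $\sigma=\psi\nu$. For $k\in\mathbb R^s$, write
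$$\hat\sigma(k)=\int e^{-2\pi\mathrm ik\cdot x}\,d\sigma(x),\qquad X_l=(B^{\mathsf T}k)_l=k_l+\sum_{i>l}b_{il}k_i.$$
For fixed $k$, the variables $X_1,\dots,X_s$ are independent.

*Step 1: passage to Fourier transforms.* Fix $y'\in Y$. The function
$$Z(y)=\nu\big(S_bJ(y',y)\big)\prod_i\operatorname{sgn}(y_i-y_i')$$
has distributional derivative $\partial_1\cdots\partial_sZ=\nu\circ S_b$ on $Y$. The cutoff $\psi_b=\psi\circ S_b$ is supported in $Y$ and has derivatives bounded uniformly in $b$. With $\partial_I=\prod_{i\in I}\partial_i$, we have
$$\psi_b\,\partial_1\cdots\partial_sZ=\sum_{I\subset\{1,\dots,s\}}(-1)^{s-|I|}\,\partial_I\big(Z\,\partial_{I^c}\psi_b\big).$$
At $B^{\mathsf T}k$, the Fourier transform of the left side has modulus $|\hat\sigma(k)|$. Apply Plancherel's theorem to each $Z\,\partial_{I^c}\psi_b$, and average over $y'$. This gives
$$\int|\hat\sigma(k)|^2\prod_l(1+|X_l|)^{-2}\,dk\le C\,\mathcal E(b).\tag{4.1}$$
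Consequently,
$$\int|\hat\sigma|^2w\,dk\le C\,\mathbb E_{2\alpha}\,\mathcal E(b),\qquad w=\prod_lw_l,\quad w_l=\mathbb E_{2\alpha}(1+|X_l|)^{-2}.\tag{4.2}$$

*Step 2: large boxes carry Fourier mass.* We claim that there is a constant $\Gamma\ge1$ such that, whenever $K_1,\dots,K_s\ge1$ and $\prod_lK_l\ge\Gamma N$,
$$\int|\hat\sigma|^2p\,dk\ge c,\qquad p=\prod_lp_l,\quad p_l=\mathbb P_\alpha(|X_l|\le K_l).\tag{4.3}$$
Let $\mu$ put mass $\psi(x)/N$ at each $x\in P$, so that $\hat\sigma=\hat\mu-\hat\psi$. Set $m_0=\frac12\int\psi$.

If the total mass of $\mu$ is less than $m_0$, then $|\hat\sigma(0)|\ge m_0$. The function $\hat\sigma$ is Lipschitz uniformly in $P$, and $p=1$ on a fixed neighbourhood of the origin. Thus (4.3) holds in this case.

Otherwise, let $\Theta(k)=\prod_l(1-|X_l|/K_l)_+$. Its inverse Fourier transform is a sheared product of Fejér kernels. It is nonnegative and equals $\prod_lK_l$ at the origin. Keeping only the diagonal terms and using Cauchy–Schwarz, we find
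$$\int|\hat\mu|^2\Theta\,dk\ge\frac{\prod_lK_l}{N^2}\sum_{x\in P}\psi(x)^2\ge\Gamma m_0^2.$$
On the other hand, $\int|\hat\psi|^2\Theta\le\|\psi\|_2^2$. For large $\Gamma$ it follows that $\int|\hat\sigma|^2\Theta\ge1$ for every $b$. Since $\mathbb E_\alpha\Theta\le p$, the claim follows.

*Step 3: comparison of the weights.* Let $m_l=\max_{i>l}|k_i|$, with $m_s=0$. We have
$$w_l\ge cK_l^{-2}p_l,\tag{4.4}$$
$$w_l\ge c\Big(1+\max_{i\ge l}|k_i|\Big)^{-2},\tag{4.5}$$
$$w_l\ge cK_l^{-1}p_l\qquad\text{if }\alpha m_l\ge2K_l.\tag{4.6}$$
The first inequality holds because $\mathbb P_{2\alpha}\ge c\,\mathbb P_\alpha$. The second follows from the definition of $X_l$.

For the third, choose $i>l$ with $|k_i|=m_l$. Fix all entries other than $b_{il}$ in $[-\alpha,\alpha]$, so that $X_l=x_0+b_{il}k_i$. The conditional $\mathbb P_\alpha$-probability of $|X_l|\le K_l$ is at most $K_l/(\alpha m_l)$. If it is positive, then
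$$|x_0|\le\alpha m_l+K_l\le2\alpha m_l-1.$$
In that case the conditional $\mathbb P_{2\alpha}$-probability of $|X_l|\le1$ equals $1/(2\alpha m_l)$. Integrating over the other entries proves (4.6).

Now take $K_l=\Gamma N^{a_{s+1-l}}$. Given $k$, let $r$ be the smallest index with $\alpha m_r<2K_r$; it exists because $m_s=0$. Use (4.6) for $l<r$ and (4.4) for $l=r$. For $l>r$, use (4.5) together with $\max_{i\ge l}|k_i|\le m_r\le CK_r$. With $j=s+1-r$, equation (2.3) yields
$$w\ge c\,K_r^{-2j}\prod_{l<r}K_l^{-1}\;p\ \ge\ c\,N^{-2ja_j-\sum_{i>j}a_i}\,p=c\,N^{-2\gamma}p.$$
Combining this with (4.2) and (4.3) proves the proposition. ∎

Next we construct instances that detect the sheared boxes. Take an open interval $O\subset(\frac12,1)$ with midpoint $z_0$. Let $\beta:\mathbb R\to[0,1]$ be smooth, supported in $O$, and equal to $1$ near $z_0$. Choose $\rho$ small enough that $\beta=1$ on $[z_0-2\rho,z_0+2\rho]$, and then choose $\alpha$ much smaller than $\rho$. Set $z=(z_0,\dots,z_0)$ for Algorithm 1, and $z=(z_0,\dots,z_0,1-3\rho)$ for Algorithm 2.

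With $b'=B^{-1}-\mathrm{Id}$, define
$$T_i(u)=u_i+\beta(u_1)\cdots\beta(u_i)\sum_{l<i}b'_{il}(u_l-z_0),\qquad 1\le i\le d.$$
The map $T$ is a triangular diffeomorphism of the cube, and $T_i$ increases in $u_i$. It is therefore the inverse Rosenblatt map of its image density $g$. For Algorithm 1, take $f=g$.

For Algorithm 2, let $|y_s-z_s|<\rho$ and define
$$\tilde h(u)=1-\beta(u_1)\cdots\beta(u_d)\Big(1-y_s+\sum_{l\le d}b'_{sl}(u_l-z_0)\Big),\qquad f=\frac{g\cdot(\tilde h\circ T^{-1})}{\int\tilde h}.$$
We have $\frac12\le\tilde h\le1$ and $\max\tilde h=1$, so $h\circ T=\tilde h$. By taking $\rho$ and $\alpha$ small, we can make $T-\mathrm{id}$ and $\tilde h-1$ as small as we wish in any given $C^n$ norm. In particular, these instances are smooth and can be taken in $\Pi(2)$.

For $y\in Y$, let $E(b,y)$ be the set $E_t$ of this instance at $t=(y_1,\dots,y_d)$. If $u\in[z_0-2\rho,z_0+2\rho]^d$, then $T(u)$ consists of the first $d$ coordinates of $S_b^{-1}x$, where $x$ is the driver point. The acceptance condition there is $(S_b^{-1}x)_s\le y_s$. Since $T$ is bijective, the indicator of $S_bJ(y',y)$ is the alternating sum of the indicators of $E(b,\cdot)$ over the vertices of $J(y',y)$. Hence
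$$\mathcal E(b)\le C\int_Y\nu\big(E(b,y)\big)^2\,dy.\tag{4.7}$$

It remains to account for the normalization by $\kappa$. Let $\pi_0$ be the instance with constant densities, and let $t^0\in[\frac14,\frac12]^d$. Our instances agree with $\pi_0$ on driver points with $u_1\le\frac12$, and $T_1(u)=u_1$. Thus $\nu(E_{t^0})=\Delta_{\pi_0}(t^0)$ and $F(t^0)\ge4^{-d}$. Apply (2.2) first at $t^0$, to bound $\nu(E_{\mathbf1})$, and then at $t$. We obtain
$$|\nu(E_t)|\le|\Delta_\pi(t)|+4^d\big(|\Delta_\pi(t^0)|+|\Delta_{\pi_0}(t^0)|\big).\tag{4.8}$$

**Theorem 4.2.** *There is $c_s>0$ such that, for every deterministic or random $N$-point driver $P$, some smooth instance $\pi\in\Pi(2)$ satisfies*
$$\mathbb E\,D^{(2)}_\pi(P)^2\ge c_sN^{-2\gamma}.$$
*Consequently, for every $M\ge2$,*
$$\inf_P\ \sup_{\pi\in\Pi(M)}\big(\mathbb E\,D^{(2)}_\pi(P)^2\big)^{1/2}\asymp N^{-\gamma_s},$$
*where the infimum is over random $N$-point drivers.*

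*Proof.* Square (4.8) and average over $t^0$, $y$, $b$ and $P$. By (4.7) and Proposition 4.1, the left side is at least $cN^{-2\gamma}$. The right side is at most $C\sup_\pi\mathbb E\,D_\pi^{(2)}(P)^2$, where $\pi$ ranges over $\pi_0$ and the instances just constructed. The last assertion follows with Theorem 3.3. ∎

For an infinite sequence, one instance suffices.

**Theorem 4.3.** *For every sequence in $[0,1]^s$ and all positive numbers $\epsilon_N\to0$, there is a smooth instance $\pi$ such that*
$$D^*_\pi(P_N)\ge\epsilon_NN^{-\gamma}$$
*for infinitely many $N$.*

*Proof.* We may assume that $D^*_{\pi_0}(P_N)<\epsilon_NN^{-\gamma}$ for all large $N$, since otherwise $\pi_0$ will do. Choose disjoint intervals $O_n\subset(\frac12,1)$. Carry out the construction above in each, with $\rho_n$ and $\alpha_n$ so small that $T-\mathrm{id}$ and $\tilde h-1$ always have $C^n$ norm at most $4^{-n}$.

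Consider the sets of driver points that produce an output in a given box contained in $O_n^d$. Each $S_bJ$ is such a set for Algorithm 1, and is a difference of two such sets for Algorithm 2. Proposition 4.1 therefore gives $c_n>0$ with the following property. For every $N$, one of the instances built in $O_n$ has such a set $E$ with $|\nu(E)|\ge c_nN^{-\gamma}$. Choose increasing integers $N_n$ with $c_n\ge n\epsilon_{N_n}$, and select this instance and set for $N=N_n$.

Add all the selected perturbations $T-\mathrm{id}$, and likewise all the perturbations $\tilde h-1$. The series converge in $C^\infty$, and their terms are supported in the disjoint slabs $\{u_1\in O_n\}$. They define a smooth instance $\pi$ for which (4.8) still holds. Since $T_1(u)=u_1$, each selected set is unchanged, and its indicator is a signed sum of $2^d$ indicators of sets $E_t$. For large $n$ and $N=N_n$, we conclude that
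$$n\,\epsilon_NN^{-\gamma}\le C_d\big(D^*_\pi(P_N)+\epsilon_NN^{-\gamma}\big).$$
This proves the theorem. ∎

Theorem 4.3 answers the question in [12]. For Algorithm 2 with $d=1$, the map $T$ is the identity, so the proposal is uniform. If the driver is uniformly distributed, then $\kappa/N\to1/C_0$ by [12]. Hence, for every such driver, there is a smooth target for which the accepted points do not have discrepancy $O(\kappa^{-4/5-\varepsilon})$ for any $\varepsilon>0$. Targets that depend on one coordinate give the same conclusion in every dimension, still with a uniform proposal.

## 5. Low-discrepancy drivers

We now compare Algorithm 3 with the drivers in common use. The next theorem shows that uniformity with respect to axis-parallel boxes forces an error in the output.

**Theorem 5.1.** *There are $c_s,D_0>0$ with the following property. If a deterministic or random $N$-point driver always has ordinary star discrepancy at most $D\le D_0$, then some smooth instance $\pi\in\Pi(2)$ satisfies*
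$$\big(\mathbb E\,D^{(2)}_\pi(P)^2\big)^{1/2}\ge c_s\,N^{-1}D^{-(s-1)/(2s)}.$$
*If an infinite sequence has star discrepancy $N^{-1+o(1)}$, then a single smooth instance satisfies*
$$D_\pi^*(P_N)\ge N^{-1/2-1/(2s)-o(1)}$$
*for infinitely many $N$. For Algorithm 2, the proposal can be taken to be uniform in both statements.*

*Proof.* Repeat the proof of Proposition 4.1 with only the last row of $b$ random and all other entries zero. Inequalities (4.1)–(4.4) are unchanged, and (4.6) holds with $m_l=|k_s|$ for $l<s$. Take
$$K_1=\dots=K_{s-1}=K=c_0D^{-1/s},\qquad K_s=\Gamma N/K^{s-1},$$
where $c_0$ is small. Since $D\ge1/(2N)$, all the $K_l$ are at least $1$ once $D_0$ is small enough.

If $\alpha|k_s|<2K$ and $p(k)>0$, then $|k|\le CK$. By (4.1) with $b=0$, these frequencies contribute at most
$$CK^{2s}\mathcal E(0)\le CK^{2s}D^2=Cc_0^{2s}$$
to (4.3). Choose $c_0$ so that this is at most half the constant in (4.3).

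At the frequencies with $\alpha|k_s|\ge2K$, inequalities (4.4) and (4.6) give
$$w\ge cK_s^{-2}K^{-(s-1)}p\ge cN^{-2}D^{-(s-1)/s}\,p.$$
Thus $\mathbb E_{2\alpha}\,\mathcal E(b)\ge cN^{-2}D^{-(s-1)/s}$. The proofs of Theorems 4.2 and 4.3 now apply with this bound in place of $cN^{-2\gamma}$. For Algorithm 2, only the last row of $b'$ is nonzero, so $T$ is the identity and $g\equiv1$. ∎

The theorem covers the Halton, Sobol' and Faure sequences. It also covers randomizations that preserve their discrepancy bounds, such as the random-start Halton sequences used in [12]. Table 1 compares the exponents.

| Driver dimension $s$ | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|
| Limit for low-discrepancy drivers, $\frac12+\frac1{2s}$ | 0.750 | 0.667 | 0.625 | 0.600 | 0.563 |
| Optimal exponent, $\gamma_s$ | 0.800 | 0.727 | 0.688 | 0.663 | 0.622 |

*Table 1. Exponents of convergence for smooth instances. Larger values are better.*

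Two points deserve comment.

1. The gap is positive for every $s\ge2$, because $\gamma_s=\frac12(1+a_1)$ and $a_1>1/s$.
2. The exponent $\frac12+\frac1{2s}$ is a true barrier for convex bodies in arbitrary position, by Beck's theorem [2], and for mean square discrepancy with respect to discs [11]. Bounds that pass through such sets, as [20] does through [5], cannot exceed it. The faces of a cell have restricted normal directions, and property (T) makes use of this.

## 6. Conclusions

For smooth densities and a driver chosen in advance, the optimal exponent is $\gamma_d$ for inverse transformation and $\gamma_{d+1}$ for acceptance-rejection. In this sense, rejection costs exactly one dimension. The $L^2$ discrepancy, and with it the average-case error over the Brownian sheet, is determined up to constant factors. The optimal rate is attained by tilted lattices with nested shifts, and by no low-discrepancy sequence.

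The results are asymptotic, and we have not tried to make the constants small. Densities with boundary singularities, including some of the beta and gamma examples in [12], lie outside our hypotheses. Finally, for $d\ge2$ the sharp lower bound for acceptance-rejection lets the proposal vary along with the target. If the proposal is fixed in advance, our upper bounds and Theorem 5.1 (for the uniform proposal) still apply, but we have determined the optimal exponent only for $d=1$.
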